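\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\cH}{\mathcal{H}}

\title{A Transfer Theorem from Independent to Shared Evaluators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the same randomly sampled evaluators vote on many tasks, the columns of the vote matrix can be arbitrarily dependent. We give a general reduction from this experiment to the one with independent votes. Take any two convex hypotheses about the distribution of acceptance probabilities across tasks. Suppose that $n$ independent votes on each of $N$ tasks distinguish them, even after each probability is moved by up to $C\log^2(2N)/n$. Then $24n$ i.i.d.\ shared evaluators and $O(N)$ i.i.d.\ tasks give a test whose level holds under every form of dependence among an evaluator's votes. The test keeps its power whenever the correlation operator of the tasks has norm at most $c/N$. It does not check this condition, which cannot be verified when $N\gg n$. A perturbation of order $1/n$ is unavoidable. With $n+1$ times more tasks, and proportionally weaker correlation for power, one confidence set serves all hypotheses at once. As an application, we determine up to constants how close to a tie a workload of constant clarity can be while majority panels are still certified to reproduce its decisions. The proofs rest on a new self-normalized inequality for bounded statistics of any finite Hoeffding order. The constants are large, and no empirical claim is made.
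\end{abstract}

\section{Introduction}\label{sec:introduction}

An evaluation study rarely recruits new evaluators for each task. It samples a pool of $M$ evaluators once and shows every task to all of them. A lenient evaluator then moves a whole row of the vote matrix. This paper asks how much statistical information is lost by allowing for such effects.

The question is central to the aggregate disambiguation systems (ADSs) of Lago, Castellana, and Nem\v{s}e~\cite{lago}. Their certificate bounds the fraction of tasks on which a finite panel reproduces the decision of a declared evaluator population. It is valid under arbitrary dependence within a row. It obtains this validity by treating each column separately, so it cannot resolve acceptance probabilities more finely than $M^{-1/2}$. If all votes were independent, the problem would be one of binomial deconvolution, where pooling many noisy columns reveals much finer structure.

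One could estimate the dependence and pool when it is small. That approach has a fixed limit. Evaluators of total mass well below $1/M$ are usually absent from the sample, so correlation much below $1/M$ cannot be verified. Pooling $N$ columns without inflating the variance requires correlation of order $1/N$, and $N$ may be far larger than $M$.

We show that the correlation need not be verified. Dependence that is invisible in the sample can inflate a variance enormously. Its effect on inference, however, is no worse than moving each acceptance probability by about $1/M$, up to logarithmic factors.

\subsection{Relation to prior work}

The comparison below concerns two properties: finite-sample validity under unrestricted dependence within rows, and the resolution gained by pooling columns.

\paragraph{Binomial mixtures.}
Inference about a population of success probabilities goes back at least to Lord~\cite{lord}. For independent columns, Tian et al.\ and Vinayak et al.\ obtain minimax Wasserstein rates, including $(M\log A)^{-1/2}$ for $A$ columns over a wide range of sizes~\cite{tian,vinayak}. Confidence bounds for the mixing law are developed in~\cite{brennan,ignatiadis,basu}, also from independent observations. A recent preprint studies minimax rates for majority-vote functionals~\cite{threshold}. Our reduction takes independent-vote procedures as its input.

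\paragraph{Dependent columns.}
The ADS certificate~\cite{lago} is our starting point. Its authors document limited power and do not address optimality. Deconvolution has been studied under assumed mixing or long-range dependence~\cite{comte,kulik}. Efron computes how correlation inflates the variance of large-scale estimates~\cite{efron}; our variance calculation follows that idea and Witsenhausen's tensorization argument~\cite{witsenhausen}. Menzel and Le Minh develop asymptotic inference for exchangeable arrays with possible degeneracy~\cite{menzel,leminh}.

\paragraph{Self-normalization.}
Empirical Bernstein inequalities for means and U-statistics have a remainder at least of the order of the kernel's range divided by the sample size~\cite{maurer,peel}. Deconvolution kernels have very large range, so that remainder removes much of the gain from pooling. The inequalities of Gin\'e, Lata\l a, and Zinn use population norms~\cite{glz}. Ge, Sang, and Shao study self-normalized moderate deviations for kernels assumed to be degenerate~\cite{ge}. Our normalizer is built from the iterated differences used in the iterated jackknife~\cite{houdre}.

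\paragraph{Borrowed tools.}
The reduction of a convex testing problem to one score is due to Le Cam and Birg\'e~\cite{lecam,birge}; see also~\cite{gjn}. Lemma~\ref{lem:cube} is a relative of Borell's reverse hypercontractivity~\cite{borell}. Lemma~\ref{lem:cov} is an analogue of Fourier growth bounds for formulas of bounded width~\cite{mansour,tal}, proved with the standard search tree for hitting sets. The application uses Fourier estimators, localization by sample splitting, and moment matching in their usual roles~\cite{jin,han,wuyang}.

\subsection{Contributions and organization}

We prove the following results:
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item a transfer theorem that makes any perturbation-tolerant test of convex hypotheses valid under arbitrary dependence within rows, at constant-factor cost, and preserves its power under weak correlation;
\item a confidence set with the analogous guarantee against all laws simultaneously, at the cost of more columns;
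\item a self-normalized inequality for bounded statistics of any finite order, whose remainder depends only on their Hoeffding components; and
\item the necessity of a perturbation of order $1/M$, and matching bounds on certifiable clarity for two workload classes, one of them in a restricted range of sample sizes.
\end{enumerate}

Section~\ref{sec:methodology} states the general results. Section~\ref{sec:panels} applies them to panel reproducibility, and Section~\ref{sec:discussion} describes their scope. All proofs are in the appendices.

\section{Methodology}\label{sec:methodology}

\subsection{System and estimand}

A workload unit $u$ is a task with a frozen candidate resolution. A \emph{design} consists of a law $\pi$ of units, laws $\nu_1,\ldots,\nu_d$ of evaluator episodes, and a measurable function $W(z,u)\in[0,1]$. The $d\geq1$ episode laws represent declared evaluator configurations, such as different models.

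The experiment draws $A$ units from $\pi$ and $M$ episodes from each $\nu_k$, all independently. Given these draws, the votes are independent, and episode $z$ accepts unit $u$ with probability $W(z,u)$. Episodes index rows and units index columns. The function $W$ may be binary and an episode may carry any randomness, so the case $d=1$ contains the shared-row design of~\cite{lago}.

The \emph{acceptance profile} of a unit is $p(u)\in[0,1]^d$, where
\[
p_k(u)=\int W(z,u)\,d\nu_k(z).
\]
The estimand is the law $\Pi$ of $p(u)$ under $\pi$. It determines the ADS coverage at every panel size, the targeted-contamination profile of~\cite{lago}, and their values under every weighting of the configurations. Each of these is linear in $\Pi$, so a bound on any of them is a convex hypothesis.

\subsection{Two sampling regimes}

A design is \emph{independent} if $W(z,u)=p_k(u)$ for episodes of configuration $k$. To measure departures from this regime, put
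\[
v_k(z,u)=\frac{W(z,u)-p_k(u)}{\sqrt{p_k(u)(1-p_k(u))}},
\qquad
\varrho_k(u,u')=\int v_k(z,u)v_k(z,u')\,d\nu_k(z),
\]
with $v_k=0$ when $p_k(u)\in\{0,1\}$. The \emph{dependence index} is the largest norm of these correlation operators:
\[
\lambda=\max_k\ \sup_{\int g^2d\pi\leq1}\iint g(u)g(u')\varrho_k(u,u')\,d\pi(u)\,d\pi(u')\in[0,1].
\]
Independent designs have $\lambda=0$. Differences between declared configurations, however large, do not contribute to $\lambda$.

For a set $\cH$ of laws on $[0,1]^d$, let $\cH^h$ contain every law that can be coupled to a member of $\cH$ with $\|p-p'\|_\infty\leq h$ almost surely. If $\cH$ is convex, so is $\cH^h$. We write $\Pi^h$ for $\{\Pi\}^h$.

\begin{definition}[Separation by Independent Votes]
The sets $\cH_0$ and $\cH_1$ are \emph{$(n,N,h)$-separated} if some test with $n$ rows per configuration and $N$ columns distinguishes $\cH_0^h$ from $\cH_1^h$ over independent designs, with both error probabilities at most $1/4$.
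\end{definition}

\subsection{Finite-matrix transfer}

There are absolute constants $C_0$ and $C_1$ for which the next two theorems hold. In both, $d,n,N$ are positive integers and
\begin{equation}\label{eq:h}
C_0\,\frac{d\log^2(2dN)}{n}\leq h\leq1.
\end{equation}

\begin{theorem}[Transfer of Tests]\label{thm:transfer}
Let $\cH_0$ and $\cH_1$ be non-empty, convex, and $(n,N,h)$-separated. If $M\geq24n$ and $A\geq C_1N$, there is a test such that:
\begin{enumerate}[label=(\roman*),nosep]
\item under every design with $\Pi\in\cH_0$, it rejects with probability at most $1/4$;
\item under every design with $\Pi\in\cH_1$ and $\lambda\leq1/(C_1N)$, it rejects with probability at least $3/4$.
\end{enumerate}
\end{theorem}

Part (i) places no restriction on $\lambda$. The set $\cH_1$ may be a single law, so the comparison includes independent-vote procedures tuned to one workload. The next result requires neither tuning nor convexity.

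\begin{theorem}[A Simultaneous Confidence Set]\label{thm:set}
Let $D=(n+1)^d$. If $M\geq25n$ and $A\geq C_1DN$, there is a data-dependent set $\mathcal C$ of laws such that:
\begin{enumerate}[label=(\roman*),nosep]
\item under every design, $\Pi\in\mathcal C$ with probability at least $3/4$;
\item if $\lambda\leq1/(C_1DN)$, then with probability at least $3/4$, no member of $\mathcal C$ is $(n,N,h)$-separated from $\Pi$.
\end{enumerate}
\end{theorem}

Minimizing coverage over $\mathcal C$ gives simultaneous lower bounds for all panel sizes, error tolerances, and configuration weights. In both theorems, the failure probabilities fall from $1/4$ to any $\eta\in(0,1/4)$ when the required $M$ and $A$ are multiplied by $\lceil8\log(1/\eta)\rceil$.

\subsection{A self-normalized inequality}

Let $\xi=(\xi_1,\ldots,\xi_m)$ have independent coordinates and let $X=X(\xi)$ be bounded. Write its Hoeffding decomposition as $X=\sum_{T\subseteq[m]}X_T$. Here $X_T$ depends only on the coordinates in $T$ and has mean zero in each of them. Let $\xi'$ be an independent copy, and obtain $\xi^S$ from $\xi$ by substituting $\xi_i'$ for each $i\in S$. Define
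\[
\Delta_TX=\sum_{S\subseteq T}(-1)^{|T\setminus S|}X(\xi^S),
\qquad
V(X)=\sum_T|T|\,(\Delta_TX)^2.
\]
The quantity $V(X)$ is computed from the two samples alone.

\begin{theorem}[Self-Normalization at Every Order]\label{thm:selfnorm}
Let $\ell\geq1$ and suppose $X_T=0$ for $|T|>\ell$. If $B>0$ satisfies $(3\ell/2)^{|T|}\|X_T\|_\infty\leq B$ for every non-empty $T$, then
\[
\E\,\frac{|X-\E X|}{\sqrt{V(X)+B^2}}\leq2.
\]
\end{theorem}

For a U-statistic of order $\ell$ with canonical kernels $f_1,\ldots,f_\ell$, one may take $B=\max_j(3\ell^2/2m)^j\|f_j\|_\infty$. The range of the $j$th kernel is thus charged at rate $m^{-j}$. No population variance appears, and the order of degeneracy need not be known.

The transfer proof first replaces the given test by a column average of a bounded score. The Hoeffding components of that average are controlled by derivatives of the score's expectation with respect to $p$. After smoothing the score, the remainder $B$ can be absorbed into a small random displacement of $p$, which the given test tolerates.

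\section{Results for Panel Reproducibility}\label{sec:panels}

Throughout this section, $d=1$.

\subsection{The cost of unseen evaluators}

\begin{proposition}[A Perturbation Is Necessary]\label{prop:necessary}
Let $0<h\leq1/4$. Suppose a test with $M$ rows and any number of columns rejects with probability at most $\eta$ under every design with $\Pi\in\cH_0$. Then it rejects with probability at most $\eta+4Mh$ under every independent design whose law belongs to $\cH_0^h$ and is supported in $[1/4,3/4]$.
\end{proposition}

For example, when $h\leq1/12$, the point masses at $1/2$ and $1/2+3h$ are $(n,N,h)$-separated for large $N$. No test satisfies both conclusions of Theorem~\ref{thm:transfer} for this pair if $M<1/(24h)$. Hence~\eqref{eq:h} is optimal for $d=1$ up to its logarithmic factor.

A similar example shows why $\lambda$ cannot be checked. Let a fraction $\epsilon$ of episodes cast one fair vote on all units, and let the others vote by independent fair coins. Then $\lambda=\epsilon$, yet the matrix law is within total variation $M\epsilon$ of an independent one, for every $A$.

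\subsection{Exact orders of certifiable clarity}

Consider majority panels of odd size $K$ and a fixed error tolerance $\delta\in(0,1/2)$. A unit meets the tolerance exactly when its clarity $|p-1/2|$ is at least a number $r=r_{K,\delta}$ of order $K^{-1/2}$. Given an allowed unresolved mass $\beta$, the workloads that are not resolvable in the sense of~\cite{lago} form the convex set
\[
\mathcal U_r=\{\Pi:\Pi(|p-1/2|<r)>\beta\}.
\]
We consider two classes of resolvable workloads. In $\mathcal G_r$, clarity is almost surely at least $2r$. In $\mathcal E_r$, it is almost surely equal to $2r$.

Fix $M$, $A$, and $\lambda_0\in[0,1]$. A class is \emph{certifiable} if some rule meets two requirements. It issues a certificate with probability at most $1/4$ under every design with $\Pi\in\mathcal U_r$. It issues one with probability at least $3/4$ under every design with $\Pi$ in the class and $\lambda\leq\lambda_0$. Put $A_*=\min\{A,1/\lambda_0\}$.

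\begin{theorem}[Certification Thresholds]\label{thm:thresholds}
For each $\beta\in(0,1)$ there are $c,C>0$ such that the following holds whenever $M,A_*\geq C$ and $0<r\leq1/4$.
\begin{enumerate}[label=(\alph*),nosep]
\item For $\mathcal G_r$, assume $\log A_*\leq M^{1/5}$ and let $r_*=(M\log A_*)^{-1/2}$.
\item For $\mathcal E_r$, let $r_*=M^{-1}+M^{-1/2}A_*^{-1/8}$.
\end{enumerate}
In each case the class is certifiable if $r\geq Cr_*$ and is not certifiable if $r\leq cr_*$.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Workload class & Order of the largest certifiable panel size & Additional condition\\
\midrule
Clarity at least $2r_{K,\delta}$ & $M\log A_*$ & $\log A_*\leq M^{1/5}$\\
Clarity equal to $2r_{K,\delta}$ & $\min\{M^2,\,MA_*^{1/4}\}$ & none\\
\bottomrule
\end{tabular}
\caption{Theorem~\ref{thm:thresholds} in terms of panel size, for fixed $\delta$ and $\beta$.}
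\end{table}

Column intervals do not reach beyond $K$ of order $M$ on these classes. If $r=o(M^{-1/2})$, a count at $p=1/2\pm2r$ is within $o(1)$ in total variation of a count at $1/2$. Its interval then excludes $1/2$ with probability at most the nominal failure level plus $o(1)$.

\section{Discussion}\label{sec:discussion}

Shared evaluators impose two distinct costs. Correlation that is actually present can reduce the useful number of columns to $1/\lambda$. The mere possibility of correlation costs much less: for convex hypotheses, it costs constant factors in sample size and a displacement of nearly $1/M$ in each acceptance probability. The $M^{-1/2}$ resolution of column intervals is therefore not forced by their robustness.

The results have several limits. The constants were not optimized and make the construction unsuitable for a pilot with tens of rows. The power guarantees need weak correlation within each declared configuration, which real evaluators may lack. Rows must be independent, so state that persists across evaluators is not covered. We do not determine the correct logarithmic factor in~\eqref{eq:h}, or the threshold for $\mathcal G_r$ when $\log A_*>M^{1/5}$. As in~\cite{lago}, the estimand describes a declared population, whose decisions may still be wrong.

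\appendix
\section*{Appendices: Proofs and Technical Results}

\section{The Self-Normalized Inequality}\label{app:selfnorm}

The first lemma compares $X(\xi)$ with $X(\xi')$. The second compares a weighted mean of $X(\xi')$ with $\E X$.

\begin{lemma}[Comparison of Two Copies]\label{lem:cube}
For every bounded $X$, with the convention $0/0=0$,
\[
\E\frac{|X(\xi)-X(\xi')|}{\sqrt{V(X)}}\leq1.
\]
\end{lemma}

\begin{proof}
Let $F$ map $\{\pm1\}^m$ to a Euclidean space. Let $\delta_iF(x)$ be the change in $F$ when $x_i$ is flipped, put $\delta_T=\prod_{i\in T}\delta_i$, and define
$L_F(x)=\sum_T|\delta_TF(x)|^2$, including $T=\emptyset$. The differences at one point determine $F$. Hence $L_F>0$ everywhere unless $F\equiv0$. We claim that, for uniform $x$ and $F\not\equiv0$,
\begin{equation}\label{eq:harmonic}
\E[1/L_F]\leq1/\E|F|^2.
\end{equation}

For $m=1$, write $F=a+bx$ and $\sigma=|a|^2+5|b|^2$. Then $L_F=\sigma+2x\langle a,b\rangle$, whose harmonic mean is
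\[
\sigma-\frac{4\langle a,b\rangle^2}{\sigma}\geq\sigma-4|b|^2=\E|F|^2.
\]
For larger $m$, write $F=a(x')+b(x')x_m$, where $x'=(x_1,\ldots,x_{m-1})$. Apply the one-variable case to the vectors $(\delta_Ta(x'))_T$ and $(\delta_Tb(x'))_T$, with $T\subseteq[m-1]$. This gives $\E_{x_m}[1/L_F]\leq1/L_{(a,b)}(x')$. Induction applied to the pair $(a,b)$ proves~\eqref{eq:harmonic}.

Now let $G$ be a non-constant real function on the cube and take $F=(x_i\delta_iG)_{i\leq m}$. Its $i$th coordinate does not depend on $x_i$, so $L_F=\sum_T|T|(\delta_TG)^2$. The Fourier expansion of $G$ gives
\[
\E|F|^2\geq4\Var G\geq\E(G(x)-G(-x))^2.
\]
By Cauchy--Schwarz and~\eqref{eq:harmonic}, $\E[|G(x)-G(-x)|/\sqrt{L_F(x)}]\leq1$. The same bound is trivial for constant $G$.

Apply it, for fixed $(\xi,\xi')$, to $G(x)=X(\xi^{\{i:x_i=-1\}})$. The ratio at $x$ is the ratio in the lemma after exchanging $\xi_i$ and $\xi_i'$ wherever $x_i=-1$. These exchanges preserve the joint law, so integration finishes the proof.
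\end{proof}

\begin{lemma}[Covariance with Local Constraints]\label{lem:cov}
Let $X$ and $B$ be as in Theorem~\ref{thm:selfnorm}. Let $\omega=\prod_e(1-b_e)$, where $e$ ranges over sets with $1\leq|e|\leq\ell$ and $b_e\in[0,1]$ is a function of the coordinates in $e$. Then
\[
|\E[\omega\,(X-\E X)]|\leq B.
\]
\end{lemma}

\begin{proof}
Put $s=2/(3\ell)$, so that $(1+s)^\ell\leq e^{2/3}<2$. For a multilinear polynomial $J=\sum_Tc_T\prod_{i\in T}x_i$ on $\{0,1\}^m$, define $\|J\|=\sum_T|c_T|s^{|T|}$. This norm is multiplicative over factors in disjoint variables.

Suppose $J$ indicates that $\{i:x_i=1\}$ meets every member of a given family of sets of size at most $\ell$. We show that $\|J\|\leq1$ by induction on the number of variables. An empty family gives $J=1$, and a family containing the empty set gives $J=0$. Otherwise relabel one member as $\{1,\ldots,k\}$. Then
\[
J=\sum_{i=1}^k x_i\prod_{j<i}(1-x_j)\,J_i,
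\]
where $J_i$ is $J$ with $x_1=\cdots=x_{i-1}=0$ and $x_i=1$. Each $J_i$ is an indicator of the same kind in fewer variables. Hence $\|J\|\leq\sum_{i\leq k}s(1+s)^{i-1}=(1+s)^k-1\leq1$.

Next define
\[
\omega_S=\prod_{e\cap S=\emptyset}(1-b_e),
\qquad
c_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\omega_S.
\]
At a fixed sample point, form a random family by including each $e$ independently with probability $b_e$. Then $\omega_S$ is the probability that $S$ meets every member. The $c_T$ are therefore the coefficients of an average of indicators of the preceding kind, and $\sum_T|c_T|s^{|T|}\leq1$ pointwise.

If $\emptyset\neq S\subseteq T$, then $\omega_S$ does not depend on the coordinates in $S$, so $\E[\omega_SX_T]=0$. Consequently $\E[\omega X_T]=(-1)^{|T|}\E[c_TX_T]$. Sum over non-empty $T$ and use $\|X_T\|_\infty\leq Bs^{|T|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selfnorm}]
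Condition on $\xi$ and write $\E'$ for integration over $\xi'$. The difference $\Delta_TX$ depends only on $(\xi'_i)_{i\in T}$ and vanishes for $|T|>\ell$. Thus, for every $t>0$, the function $e^{-tV(X)}$ of $\xi'$ has the form required by Lemma~\ref{lem:cov}. The weight
\[
w=(V(X)+B^2)^{-1/2}
=\frac1{\Gamma(1/2)}\int_0^\infty t^{-1/2}e^{-tB^2}e^{-tV(X)}\,dt
\]
is a positive mixture of these functions with total mass $1/B$. It follows that $|\E'[w(X(\xi')-\E X)]|\leq1$, and so
\[
|X(\xi)-\E X|\,\E'w\leq\E'\bigl[w\,|X(\xi)-X(\xi')|\bigr]+1.
\]
Integrate over $\xi$ and apply Lemma~\ref{lem:cube}.
\end{proof}

\section{A Statistic for the Vote Matrix}\label{app:statistic}

Consider $dn$ positions, with $n$ assigned to each configuration, and let $k(i)$ be the configuration of position $i$. Let $\psi:\{0,1\}^{dn}\to\mathbb R$ depend only on the $d$ configuration counts. Extend it multilinearly to $[0,1]^{dn}$. Its mean for a unit with profile $p$ is the polynomial
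\[
g(p)=\psi\bigl((p_{k(i)})_i\bigr).
\]
We write $\E\psi$ and $\E\psi^2$ for its moments on one random column of $dn$ votes.

Assign to position $i$ two disjoint blocks $\xi_i,\xi_i'$, each consisting of $12$ rows of configuration $k(i)$. This uses $24n$ rows per configuration. Let $\bar Y_{ia}$ be the mean vote in column $a$ over block $\xi_i$. Define
\[
X=\frac1A\sum_{a=1}^A\psi\bigl((\bar Y_{ia})_i\bigr),
\qquad
U=X+24\sqrt{V(X)}.
\]
Let $X^{(1)}$ be the version of $X$ that uses only the first row of each block. Write $p_a=p(u_a)$ and $\iota=1/A+\lambda$.

Conditional on the units $\mathbf u=(u_1,\ldots,u_A)$, the blocks are independent. Taylor expansion of the multilinear function $\psi$ identifies the conditional Hoeffding components. If $T$ has $j_k$ positions in configuration $k$, then
\begin{equation}\label{eq:components}
X_T=\frac1A\sum_a\frac{\partial^jg(p_a)}{\prod_k(n)_{j_k}}
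\prod_{i\in T}\bigl(\bar Y_{ia}-p_{a,k(i)}\bigr),
\end{equation}
where $j=(j_1,\ldots,j_d)$ and $(n)_{j_k}$ is a falling factorial.

The component $X_S$ is an average of $12^{|S|}$ orthogonal copies of $X^{(1)}_S$. Orthogonality also gives $\E[(\Delta_TX)^2\mid\mathbf u]=2^{|T|}\sum_{S\supseteq T}\E[X_S^2\mid\mathbf u]$. Put $\sigma_S^2=\E[(X_S^{(1)})^2\mid\mathbf u]$. Since $\sum_{T\subseteq S}|T|2^{|T|}=2|S|3^{|S|-1}\leq6^{|S|}/3$, we obtain
\begin{equation}\label{eq:damping}
\E[X_S^2\mid\mathbf u]=12^{-|S|}\sigma_S^2,
\qquad
\E[V(X)\mid\mathbf u]\leq\frac13\sum_{S\neq\emptyset}2^{-|S|}\sigma_S^2.
\end{equation}
The second bound also holds for any sum of components, with $S$ restricted to those components.

\begin{lemma}[Fluctuations]\label{lem:variance}
Under every design, $\Var X\leq\Var X^{(1)}\leq\iota\,\E\psi^2$ and $\E V(X)\leq\iota\,\E\psi^2/6$. In particular,
\[
\E|U-\E\psi|\leq11\sqrt{\iota\,\E\psi^2}.
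\]
\end{lemma}

\begin{proof}
Given a unit $u$, expand $\psi$ in products of standardized votes, with coefficients $\widehat\psi_T(u)$. Coefficients involving a constant vote are taken to be zero. Then $\sum_T\int\widehat\psi_T^2\,d\pi=\E\psi^2$. The covariance of the scores of two distinct columns is
\[
\sum_{T\neq\emptyset}\iint\widehat\psi_T(u)\widehat\psi_T(u')
\prod_{i\in T}\varrho_{k(i)}(u,u')\,d\pi(u)\,d\pi(u').
\]
Fix $T$ and $i_0\in T$. For independent episodes $Z_i\sim\nu_{k(i)}$, put $G(u)=\widehat\psi_T(u)\prod_{i\in T\setminus\{i_0\}}v_{k(i)}(Z_i,u)$. The term indexed by $T$ equals
\[
\E\iint G(u)G(u')\varrho_{k(i_0)}(u,u')\,d\pi\,d\pi
\leq\lambda\,\E\int G^2d\pi
\leq\lambda\int\widehat\psi_T^2\,d\pi,
\]
because $\int v_k(z,u)^2d\nu_k(z)\leq1$. Adding the diagonal terms bounds $\Var X^{(1)}$.

By multilinearity, $X$ is an average of variables distributed as $X^{(1)}$, so its variance is no larger. The bound on $\E V(X)$ follows from~\eqref{eq:damping} and $\sum_{S\neq\emptyset}\sigma_S^2=\Var(X^{(1)}\mid\mathbf u)$. Finally, $1+24/\sqrt6<11$.
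\end{proof}

\begin{lemma}[Validity under Arbitrary Dependence]\label{lem:rows}
Let $1\leq\ell\leq n/2$ and define
\[
\widetilde g=g-24\sum_{1\leq|j|\leq\ell}(3\ell/n)^{|j|}\,|\partial^jg|.
\]
The following statements hold under every design.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\psi$ has degree at most $\ell$, then $U\geq A^{-1}\sum_a\widetilde g(p_a)$ with probability at least $11/12$.
\item If $|\psi|\leq1$, then $U\geq A^{-1}\sum_a\widetilde g(p_a)-300\cdot2^{-\ell/2}$ with probability at least $5/6$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the units. Split $X=X^{\leq}+X^{>}$ according to whether $|T|\leq\ell$. By~\eqref{eq:components} and $(n)_{j_k}\geq(n/2)^{j_k}$, Theorem~\ref{thm:selfnorm} applies to $X^{\leq}$ with
\[
B=\frac1{24A}\sum_a\bigl(g(p_a)-\widetilde g(p_a)\bigr).
\]
Markov's inequality gives, with probability at least $11/12$,
\[
X^{\leq}+24\sqrt{V(X^{\leq})}\geq\frac1A\sum_ag(p_a)-24B=\frac1A\sum_a\widetilde g(p_a).
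\]
If $B=0$, this holds because $X^{\leq}$ is constant. This proves (i).

Since $\sqrt V$ is a seminorm, $U$ falls short of the left side by at most $|X^{>}|+24\sqrt{V(X^{>})}$. When $|\psi|\leq1$ we have $\sum_S\sigma_S^2\leq1$, so~\eqref{eq:damping} bounds the mean of this shortfall by $25\cdot2^{-\ell/2}$. Markov's inequality at level $1/12$ proves (ii).
\end{proof}

\begin{remark}[Computation]
For $d=1$, let $\psi_c$ be the score at count $c$. Consider two columns with block means $x,y$ in $\xi$ and $x',y'$ in $\xi'$. Their contribution to $A^2\sum_Tz^{|T|}(\Delta_TX)^2$ is obtained by replacing $s^ct^{c'}$ with $\psi_c\psi_{c'}$ in
\[
\prod_i\bigl\{(1+x_i(s-1))(1+y_i(t-1))+z(x_i'-x_i)(y_i'-y_i)(s-1)(t-1)\bigr\}.
\]
Differentiating at $z=1$ computes $V(X)$ in polynomially many arithmetic operations, once the score is given.
\end{remark}

\section{The Transfer Theorems}\label{app:transfer}

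Let $P_\Pi$ be the law of the count vector in $\{0,\ldots,n\}^d$ for one column with $n$ votes per configuration. We write $P\phi$ for the mean of $\phi$ under $P$. With $\Hel^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, we use the standard inequalities
\begin{equation}\label{eq:hellinger}
\dTV(P^{\otimes N},Q^{\otimes N})^2\leq N\,\Hel^2(P,Q)\leq N\sum\frac{(P-Q)^2}{P+Q}.
\end{equation}
Counts are sufficient in independent designs. Separation therefore implies $\Hel^2(P_{\Pi_0},P_{\Pi_1})\geq1/(4N)$ for all $\Pi_0\in\cH_0^h$ and $\Pi_1\in\cH_1^h$.

\subsection{Absorbing the Remainder}

For an integer $\ell\geq1$, put $\epsilon_\ell=(2\ell+1)2^{-\ell}$ and $\zeta=(1+\epsilon_\ell)^d-1$. Choose the least $\ell$ for which
\begin{equation}\label{eq:ell}
300\cdot2^{-\ell/2}+2\zeta\leq\frac1{100N}.
\end{equation}
Then $\ell=O(\log(2dN))$. Choose $C_0$ so that~\eqref{eq:h} implies $h\geq600d\ell^2/n$. Since $h\leq1$, this also gives $\ell\leq n/2$.

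Let $\kappa_1$ be the $\operatorname{Beta}(\ell+1,\ell+1)$ density and put $\kappa(q)=\prod_k\kappa_1(q_k)$. Randomize a column as follows. Draw $q\sim\kappa$, and independently replace each vote of configuration $k$, with probability $h$, by a fresh $\operatorname{Bernoulli}(q_k)$ vote.

For a score $\phi:\{0,\ldots,n\}^d\to[-1,1]$, let $\psi$ be its conditional mean under this randomization. Denote the resulting statistics of Appendix~\ref{app:statistic} by $X_\phi$ and $U_\phi$. Let $Q$ be the law of the randomized counts. Then $Q=P_{\Pi'}$ for the law $\Pi'\in\Pi^h$ of $(1-h)p+hq$, and
\begin{equation}\label{eq:Q}
\E\psi=Q\phi,\qquad\E\psi^2\leq Q\phi^2.
\end{equation}

\begin{proposition}[Soundness of a Smoothed Score]\label{prop:sound}
Define $L_\phi(\Pi)=\inf_{\Pi'\in\Pi^h}P_{\Pi'}(\phi-\phi^2/2)$. Under every design, with probability at least $3/4$,
\[
U_\phi\geq L_\phi(\Pi)-\frac6A-\frac1{100N}.
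\]
\end{proposition}

\begin{proof}
Write $\kappa_1(x)=b\,(x(1-x))^\ell$, where $b\leq(2\ell+1)4^\ell$. For $0\leq i\leq\ell$, Leibniz's rule gives
\[
|\kappa_1^{(i)}(x)|\leq b\,\ell^i(x(1-x))^{\ell-i}
\leq b\,(8\ell)^i\max\{x(1-x),1/8\}^\ell
\leq(8\ell)^i(\kappa_1(x)+\epsilon_\ell).
\]
Hence $|\partial^j\kappa|\leq(8\ell)^{|j|}\bar\kappa$ for $|j|\leq\ell$, where $\bar\kappa(q)=\prod_k(\kappa_1(q_k)+\epsilon_\ell)$ has integral $1+\zeta$ over $[0,1]^d$.

Let $f(p)$ be the mean of $\phi$ at profile $p$, so that $g(p)=\int f((1-h)p+hq)\kappa(q)\,dq$. Derivatives of $\kappa_1$ of order below $\ell$ vanish at both endpoints. For $1\leq|j|\leq\ell$, integration by parts therefore gives $\int\partial^j\kappa=0$ and
\[
\partial^jg(p)=\Bigl(-\frac{1-h}{h}\Bigr)^{|j|}\int f((1-h)p+hq)\,\partial^j\kappa(q)\,dq.
\]
With suitable measurable signs $s_j(p)$, it follows that $\widetilde g(p)=\int f((1-h)p+hq)\,w_p(q)\,dq$, where
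\[
w_p=\kappa-24\sum_{1\leq|j|\leq\ell}s_j(p)\Bigl(\frac{3\ell(1-h)}{nh}\Bigr)^{|j|}\partial^j\kappa,
\qquad\int w_p=1.
\]

Put $\alpha=24\ell^2/(nh)\leq1/(25d)$. Then $|w_p-\kappa|\leq24((1-\alpha)^{-d}-1)\bar\kappa\leq\bar\kappa$. Thus
\[
w_p^\circ=\frac{w_p+\bar\kappa-\kappa}{1+\zeta}
\]
is a probability density, and $\|w_p-w_p^\circ\|_1\leq2\zeta$. The function $g^\circ(p)=\int f((1-h)p+hq)\,w_p^\circ(q)\,dq$ consequently satisfies $|g^\circ-\widetilde g|\leq2\zeta$.

Let $\Pi^\circ\in\Pi^h$ be the law of $(1-h)p+hq$ when $p\sim\Pi$ and $q\sim w_p^\circ$. Write $P=P_{\Pi^\circ}$. The variables $g^\circ(p_a)$ are i.i.d.\ with mean $P\phi$ and, by Jensen's inequality, second moment at most $P\phi^2$. Chebyshev's inequality gives, with probability at least $11/12$,
\[
\frac1A\sum_ag^\circ(p_a)\geq P\phi-\sqrt{12P\phi^2/A}\geq P(\phi-\phi^2/2)-\frac6A.
\]
Combine this with Lemma~\ref{lem:rows}(ii) and~\eqref{eq:ell}.
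\end{proof}

\subsection{Choosing the Score}

\begin{lemma}[One Score for Two Convex Sets]\label{lem:minimax}
For non-empty convex sets $\mathcal P_0,\mathcal P_1$ of laws on a finite set,
\[
\max_{|\phi|\leq1}\ \inf_{P_0,P_1}\bigl\{P_0(\phi-\phi^2/2)-P_1(\phi+\phi^2/2)\bigr\}
\geq\frac12\inf_{P_0,P_1}\Hel^2(P_0,P_1),
\]
where both infima are over $P_0\in\mathcal P_0$ and $P_1\in\mathcal P_1$.
\end{lemma}

\begin{proof}
The expression is continuous, concave in $\phi$ on a compact convex set, and affine in $(P_0,P_1)$. The maximum and infimum can therefore be exchanged~\cite{sion}. For a fixed pair, $\phi=(P_0-P_1)/(P_0+P_1)$ gives the value $\frac12\sum(P_0-P_1)^2/(P_0+P_1)$. Apply~\eqref{eq:hellinger}.
\end{proof}

We take $C_1=4\cdot10^5$.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Apply Lemma~\ref{lem:minimax} to the count laws of $\cH_0^h$ and $\cH_1^h$. It gives a score $\phi$ and a number $t$ with
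\[
L_\phi(\Pi)\geq t+\frac1{8N}\quad(\Pi\in\cH_0),
\qquad
P_{\Pi'}(\phi+\phi^2/2)\leq t\quad(\Pi'\in\cH_1^h).
\]
Reject when $U_\phi\leq t+1/(10N)$. Part (i) follows from Proposition~\ref{prop:sound}, because $6/A+1/(100N)<1/(40N)$.

For part (ii), Lemma~\ref{lem:variance}, \eqref{eq:Q}, and Markov's inequality give, with probability at least $3/4$,
\[
U_\phi\leq Q\phi+44\sqrt{\iota\,Q\phi^2}\leq Q(\phi+\phi^2/2)+968\iota\leq t+\frac1{10N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
Take two submatrices with disjoint rows and disjoint columns, each with $A'=2\cdot10^5DN$ columns. The first has $n$ rows per configuration and the second has $24n$. Let $\widehat Q$ be the average, over columns of the first, of the conditional law of the randomized counts. Compute the statistics $U_\phi$ from the second.

For every candidate law $\Pi_0$, choose a score $\phi$ maximizing $L_\phi(\Pi_0)-\widehat Q(\phi+\phi^2/2)$ over $|\phi|\leq1$. Include $\Pi_0$ in $\mathcal C$ when this score satisfies
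\[
U_\phi\geq L_\phi(\Pi_0)-\frac6{A'}-\frac1{100N}.
\]
The two submatrices are independent. Conditioning on the first and applying Proposition~\ref{prop:sound} proves (i).

For (ii), put $\varepsilon=D(1/A'+\lambda)\leq10^{-5}/N$. Let $X_c$ be the statistic associated with the indicator score of count vector $c$. The law $Q$ has full support, so we may define
\[
Z=\Bigl(\sum_c\frac{(X_c-Q(c))^2}{Q(c)}\Bigr)^{1/2}+24\Bigl(\sum_c\frac{V(X_c)}{Q(c)}\Bigr)^{1/2},
\qquad
\widehat Z=\Bigl(\sum_c\frac{(\widehat Q(c)-Q(c))^2}{Q(c)}\Bigr)^{1/2}.
\]
Lemma~\ref{lem:variance} and~\eqref{eq:Q} give $\E Z\leq11\sqrt\varepsilon$ and $\E\widehat Z\leq\sqrt\varepsilon$. Hence $Z+2\widehat Z\leq52\sqrt\varepsilon$ with probability at least $3/4$.

Work on this event. The map $\phi\mapsto X_\phi$ is linear, $\sqrt V$ is a seminorm, and $|\phi+\phi^2/2|\leq2|\phi|$. By Cauchy--Schwarz, simultaneously for all $|\phi|\leq1$,
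\[
U_\phi-\widehat Q(\phi+\phi^2/2)\leq(Z+2\widehat Z)\sqrt{Q\phi^2}-\frac{Q\phi^2}2\leq1352\varepsilon.
\]
If $\Pi_0\in\mathcal C$, the choice of its score and Lemma~\ref{lem:minimax} now imply
\[
\frac12\inf_{\Pi'\in\Pi_0^h}\Hel^2(P_{\Pi'},\widehat Q)\leq1358\varepsilon+\frac1{100N}<\frac{0.024}{N}.
\]
Also $\Hel(\widehat Q,Q)\leq\widehat Z<0.09/\sqrt N$. By the triangle inequality, some $\Pi'\in\Pi_0^h$ has $\Hel(P_{\Pi'},Q)<0.31/\sqrt N$. Separation of $\Pi_0$ from $\Pi$ would require this distance to be at least $0.5/\sqrt N$.
\end{proof}

For failure probability $\eta$, repeat either construction on $J=\lceil8\log(1/\eta)\rceil$ submatrices with disjoint rows and disjoint columns. Reject, or retain a candidate law, when more than half of the repetitions do. By Hoeffding's inequality, any one of the stated guarantees fails in at least half of the repetitions with probability at most $e^{-J/8}\leq\eta$. For Theorem~\ref{thm:set}(ii), outside that event every retained law belongs to a set for which the guarantee holds.

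\section{Certification Thresholds}\label{app:thresholds}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Let $p'$ have the law of the independent design. Couple it to $p$, with law in $\cH_0$, so that $|p-p'|\leq h$. Use $(p,p')$ as the unit of a new design. An episode is exceptional with probability $4h$, in which case
\[
W=p'+\frac{p-p'}{4h}\in[0,1].
\]
Otherwise $W=p'$. The acceptance probability is $p$, so the test rejects with probability at most $\eta$. With probability at least $1-4Mh$ there is no exceptional row, and conditional on that event the matrix has the law of the independent design.
\end{proof}

The rest of this appendix proves Theorem~\ref{thm:thresholds}. Write $\theta=2p-1$ for the mean of a vote coded as $y=\pm1$. Constants may depend on $\beta$.

\subsection{Upper Bounds}

Put $n=\lfloor M/24\rfloor$ and suppose $r\geq Cr_*$.

\paragraph{The class $\mathcal G_r$.}
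Let $N=\lfloor A_*/C_1\rfloor$ and $h=r/4$. Since $\log A_*\leq M^{1/5}$, we have $(\log A_*)^2/M\leq r_*$. Thus~\eqref{eq:h} holds when $C$ is large. By Theorem~\ref{thm:transfer}, it suffices to show that $\mathcal U_r$ and $\mathcal G_r$ are $(n,N,h)$-separated. In terms of $x=\theta/r$, a law in $\mathcal U_r^h$ gives mass above $\beta$ to $|x|\leq5/2$. A law in $\mathcal G_r^h$ is supported on $|x|\geq7/2$.

Fix a smooth $F:\mathbb R\to[0,1]$ that equals one on $[-5/2,5/2]$ and zero outside $(-7/2,7/2)$. Write $F(x)=\int\widehat F(t)e^{itx}dt$. Choose $\Omega$ with $\int_{|t|>\Omega}|\widehat F|\leq\beta/10$. Put $m=\lfloor n/2\rfloor$. In one column, let $y_1,\ldots,y_m$ be the first $m$ votes and let $\bar y$ be the mean of the next $m$. Define
\[
\chi=\ind\bigl[|\bar y|\leq rm^{2/5}\bigr]\ \operatorname{Re}\int_{-\Omega}^{\Omega}\widehat F(t)\prod_{b=1}^m\Bigl(1+\frac{ity_b}{rm}\Bigr)dt.
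\]
For large $C$,
\[
|\chi|\leq\|\widehat F\|_1e^{\Omega^2/(2r^2m)}\leq\|\widehat F\|_1A_*^{1/4},
\qquad r^2m\geq M^{-1/5}.
\]
By Hoeffding's inequality, $|\bar y-\theta|\geq rm^{2/5}/2$ has probability at most $2\exp(-c'M^{3/5})$ for an absolute $c'>0$.

If $|x|>2m^{2/5}$, these bounds and $A_*\leq\exp(M^{1/5})$ give $\E\chi=o(1)$, uniformly as $M\to\infty$. If $|x|\leq2m^{2/5}$, the product has mean $(1+itx/m)^m=e^{itx}+o(1)$, uniformly in $|t|\leq\Omega$. The indicator is independent of the product and has mean $1-o(1)$ when $|x|\leq5/2$. For large $M$, therefore,
\[
\E\chi\geq\ind[|x|\leq5/2]-\beta/5\ \text{ for all }x,
\qquad
\E\chi\leq\beta/5\ \text{ for }|x|\geq7/2.
\]
The average of $\chi$ over $N$ independent columns has means differing by at least $3\beta/5$ between the two classes. Its variance is $O(A_*^{-1/2})$. Chebyshev's inequality proves separation once $A_*$ is large.

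\paragraph{The class $\mathcal E_r$.}
Let $G(x)=(x^2-1)^2$ and $g(p)=G((p-1/2)/(2r))$. Let $\psi$ be the symmetric multilinear polynomial of degree four with mean $g(p)$. Issue a certificate when its statistic satisfies $U\leq\beta/8$.

For $1\leq j\leq4$, $|G^{(j)}|$ is at most a constant times $1+G$. Since $nr$ is large, the function $\widetilde g$ of Lemma~\ref{lem:rows}, with $\ell=4$, satisfies
\[
\widetilde g\geq g-\frac\beta{16}(1+g)\geq\frac12\ind[|p-1/2|<r]-\frac\beta{16}.
\]
The second step uses $G\geq9/16$ on $[-1/2,1/2]$. If $\Pi\in\mathcal U_r$ and $A$ is large, at least a fraction $\beta/2$ of the sampled units have $|p-1/2|<r$, with probability at least $5/6$. Lemma~\ref{lem:rows}(i) then gives $U\geq3\beta/16$ with probability at least $3/4$.

If $\Pi\in\mathcal E_r$, then $g(p)=0$ almost surely, and orthogonal expansion gives
\[
\E[\psi^2\mid p]=\sum_{j=1}^4\binom nj\Bigl(\frac{g^{(j)}(p)}{(n)_j}\Bigr)^2(p(1-p))^j
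=O\bigl(1+(nr^2)^{-4}\bigr).
\]
When $\lambda\leq\lambda_0$, we have $\iota\leq2/A_*$. Lemma~\ref{lem:variance} gives $\E|U|\leq\beta/32$ for large $C$, and Markov's inequality gives the required power.

\subsection{Lower Bounds}

Put $\epsilon=(1-\beta)/20$ and $m=\lceil A_*\rceil$. Suppose $\Pi_0$ has mass at least $1-\epsilon$ at $p=1/2$, and $\Pi_1$ belongs to the class under study. Let $P_0,P_1$ be the corresponding laws of one column of $M$ votes. We first show that certifiability implies
\begin{equation}\label{eq:reduction}
\dTV(P_0^{\otimes m},P_1^{\otimes m})\geq0.45.
\end{equation}
If $A_*=A$, this follows from the two independent designs.

Otherwise $m\geq1/\lambda_0$. Draw $p_1,\ldots,p_m$ independently from $\Pi_i$. Define a design with $u$ uniform on $[m]$, episodes $z$ uniform on $[0,1]^m$, and $W(z,u)=\ind[z_u\leq p_u]$. It has $\lambda\leq1/m\leq\lambda_0$, and its profile law is the empirical law of the draws. For $i=1$, this law always lies in the class. For $i=0$, Markov's inequality places it in $\mathcal U_r$ with probability at least $0.95$. The averaged probabilities of a certificate thus differ by at least $0.45$. The observed matrix is obtained by resampling the columns of a matrix with law $P_i^{\otimes m}$, which proves~\eqref{eq:reduction}.

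The density of $P_i$ with respect to the uniform law on $\{\pm1\}^M$ is $\int\prod_b(1+\theta y_b)\,d\Pi_i$. By Parseval's identity, the squared $L^2$ distance between these densities is
\begin{equation}\label{eq:parseval}
\sum_{j=1}^M\binom Mj\Bigl(\int\theta^j\,d(\Pi_0-\Pi_1)\Bigr)^2.
\end{equation}

\paragraph{The class $\mathcal G_r$.}
Let $k=\lceil\log_2(4m)\rceil$, $a=\epsilon/(4k)^2$, and $w^2=k/(eM)\leq1$. The extremal property of Chebyshev polynomials gives, for every polynomial $F$ of degree at most $k$,
\[
|F(0)|\leq\cosh\bigl(2k\operatorname{artanh}\sqrt a\bigr)\sup_{[a,1]}|F|\leq(1+\epsilon)\sup_{[a,1]}|F|.
\]
By the Hahn--Banach and Riesz theorems, evaluation at zero is represented on these polynomials by a signed measure $\mu_+-\mu_-$ on $[a,1]$ of norm at most $1+\epsilon$. Its total mass is one, so $\mu_-$ has mass at most $\epsilon/2$. The measures $\delta_0+\mu_-$ and $\mu_+$ have the same moments through order $k$.

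Normalize each of them, draw $v$ from it, and set $\theta=\pm w\sqrt v$ with a fair sign. This defines $\Pi_0$ and $\Pi_1$, with equal moments through order $2k+1$. The first has the required atom. The second has $|\theta|\geq w\sqrt a$, so it belongs to $\mathcal G_r$ when $r\leq cr_*$ and $c$ is small. Expression~\eqref{eq:parseval} is at most
\[
\sum_{j\geq2k+2}(eMw^2/j)^j\leq4^{-k}.
\]
Hence $\dTV(P_0^{\otimes m},P_1^{\otimes m})\leq m2^{-k-1}\leq1/8$, contradicting~\eqref{eq:reduction}.

\paragraph{The class $\mathcal E_r$.}
If $r\leq cr_*$, then $r\leq2c/M$ or $r\leq2cM^{-1/2}A_*^{-1/8}$. In the first case, apply Proposition~\ref{prop:necessary} with $h=2r$ to the point mass at $1/2+2r$. The probability of a certificate is at most $1/4+16c$, which is below $3/4$ for small $c$.

In the second case, put $w=4r/\sqrt\epsilon$, so that $Mw^2\leq1$ for small $c$. Under $\Pi_1$, let $\theta=\pm4r$. Under $\Pi_0$, let $\theta=0$ with probability $1-\epsilon$ and $\theta=\pm w$ otherwise. With fair signs, the first three moments agree. Since $P_0$ dominates $1-\epsilon$ times the uniform law, \eqref{eq:hellinger} and~\eqref{eq:parseval} give
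\[
\dTV(P_0^{\otimes m},P_1^{\otimes m})^2\leq2m\sum_{j\geq4}\frac{(Mw^2)^j}{j!}\leq m(Mw^2)^4\leq2\Bigl(\frac{64c^2}{\epsilon}\Bigr)^4.
\]
For small $c$, this contradicts~\eqref{eq:reduction} and completes the proof of Theorem~\ref{thm:thresholds}.\qed

\end{document}
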